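# Recovering a Sparse Generative Process from Approximate Frequencies of Sequential Patterns

Claude

*Autonomous unpublished manuscript*

**Abstract:** Algorithms for mining true frequent sequential patterns estimate every pattern frequency up to an additive error. We study how much these estimates reveal about the process that generates the transactions. For two processes supported on at most $N$ transactions each, we prove that the total variation distance is at most $2^{O(\log^8 N)}$ times the maximum deviation between their pattern frequencies. The factor depends neither on the transaction lengths nor on the number of items, whereas direct Möbius inversion gives a factor exponential in $N$. If only one process is sparse, with transactions of item-length at most $n$ over $h$ items, the factor is $2^{O(\log^8(Nnh))}$. We also give a randomized quasi-polynomial time algorithm that reconstructs such a process from frequencies with inverse quasi-polynomial error. A factor $\Omega(N^2)$ is unavoidable, and for contiguous patterns a length-independent factor must be exponential.

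**Keywords:** data mining; sequential patterns; true frequencies; maximum deviation; inclusion–exclusion; population recovery

## 1. Introduction

Sequential pattern mining [1] summarizes a collection of transactions, each a sequence of itemsets, by the frequencies of their subsequences. Often the real object of interest is the distribution $\pi$ from which the transactions are drawn. Santoro, Tonon and Vandin [2], following Riondato and Vandin [3], therefore consider *true frequencies*, the probabilities that a transaction drawn from $\pi$ contains each pattern. They bound the maximum deviation between observed and true frequencies, and obtain approximations of the true frequent patterns.

Their stated aim is to understand $\pi$ through these frequencies, and this requires a second step: a small error in the frequencies should imply a small error in the process. Suppose that $\pi$ is supported on $N$ transactions, as are the ground truths in the experiments of Reference [2]. The frequencies of those transactions, used as patterns, determine their probabilities through a triangular linear system. However, solving this system can amplify errors exponentially in $N$.

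For itemsets, the partial identification technique of Wigderson and Yehudayoff [4] reduces the amplification to $N^{O(\log N)}$. It uses the fact that a conjunction of itemsets is again an itemset. Sequential patterns lack this property. Their support sets are not closed under intersection and, as observed in Lemma 1 of Reference [2], several closed patterns can share one support set. We show that a quasi-polynomial bound holds nevertheless.

### 1.1. Our Contributions

- We prove an inclusion–exclusion theorem for any set of $N$ sequences. Every function from the set to $[-1,1]$ is a linear combination of pattern indicators whose coefficients have total absolute value $2^{O(\log^8N)}$ (Theorem 1). Hence the maximum deviation controls the total variation distance between sparse processes, for any lengths and any ground set (Corollary 1).
- We show that a sparse process is stably determined among *all* processes. Here the factor is quasi-polynomial in its support size, its maximum item-length and the number of items (Theorem 2).
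- We give a quasi-polynomial time algorithm that reconstructs a sparse process with unknown support from sufficiently accurate frequencies alone (Theorem 3).
- We prove a quadratic lower bound, and show that Corollary 1 fails for contiguous patterns (Theorem 4).

The main new tool expresses tests for the *absence* of items between consecutive matches of a pattern through ordinary pattern frequencies. Its cost does not depend on the length of the pattern.

### 1.2. Related Work

References [2,3,5,6] study how many transactions suffice to estimate pattern frequencies. We take such estimates as input.

For itemsets, Mannila and Toivonen [7] used inclusion–exclusion to answer queries from the frequent patterns. Goaoc et al. [8] obtained inclusion–exclusion formulas of quasi-polynomial size for set systems with few Venn regions, together with a nearly quadratic lower bound. References [4,8] are the closest to our work, and both rely on access to intersections. Our Lemma 6 is the partial identification argument of Reference [4]. Our algorithm uses the probabilistic polynomial for OR in the form given by Aspnes et al. [9].

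For sequences, Raïssi et al. [10] showed that the inclusion–exclusion notion of non-derivability does not carry over, and added conjunctions to the pattern language. We keep the language unchanged. Björner [11] and McNamara and Sagan [12] computed the Möbius functions of subword orders, which invert exact frequencies. Kontorovich et al. [13] proved that piecewise testable languages are linearly separable by subsequence indicators, a statement about signs rather than values. Ban et al. [14] recover sparse distributions on strings from randomly deleted copies, which is a different kind of observation. We know of no earlier subexponential bound in the setting of Theorem 1.

## 2. Preliminaries

This section fixes the notation and defines the cost of expressing a function through patterns. Logarithms are in base 2, and all constants hidden in $O(\cdot)$ are absolute.

### 2.1. Sequential Patterns and Generative Processes

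Let $\mathcal I$ be an ordered set of $h$ items. An *itemset* is a non-empty subset of $\mathcal I$. The set $\mathbb U$ consists of all finite sequences of itemsets, including the empty sequence $\langle\rangle$. For $\tau=\langle\tau_1,\dots,\tau_\ell\rangle$, the *length* is $|\tau|=\ell$ and the *item-length* is $\sum_j|\tau_j|$. We write $\tau_{>j}$ for the suffix after position $j$, $pq$ for concatenation, and $P^k$ for $k$ copies of the itemset $P$.

A pattern $p=\langle P_1,\dots,P_m\rangle$ is *contained* in $\tau$, written $p\sqsubseteq\tau$, if $P_i\subseteq\tau_{j_i}$ for some positions $j_1<\dots<j_m$. Let $\phi_p(\tau)$ be the indicator of this event. In particular, $\phi_{\langle\rangle}$ is the constant function $\mathbf 1$.

A *process* is a probability distribution $\pi$ on $\mathbb U$, and $t_\pi(p)=\mathbb E_\pi[\phi_p]$ is the true frequency of $p$. The process is *$N$-sparse* if its support has at most $N$ elements. A dataset with $N$ distinct transactions, of any multiplicities, defines an $N$-sparse process. The *maximum deviation* between two processes is

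$$\Delta(\pi,\pi')=\sup_{p\in\mathbb U}|t_\pi(p)-t_{\pi'}(p)|.$$

It is at most the total variation distance $\frac12\|\pi-\pi'\|_1$. We seek inequalities in the other direction.

**Example 1.** *Consider the four transactions $a$, $b$, $ab$, $ba$, where each letter is an itemset with one item. The support sets of the patterns $a$ and $b$ intersect in $\{ab,ba\}$, which is the support set of no pattern.*

### 2.2. Formulas

A *formula* is a finite sum $F=\sum_kc_k\phi_{p_k}$ with $|c_k|\le1$, in which patterns may repeat. Its *size* is its number of terms. Thus

$$|\mathbb E_\pi[F]-\mathbb E_{\pi'}[F]|\le \mathrm{size}(F)\,\Delta(\pi,\pi').\tag{1}$$

**Definition 1.** *Let $b\ge1$ be an integer. A set $X\subseteq\mathbb U$ is* $b$-small *if it has at most $b$ elements, or if all its elements have length at most $b$. For $f:\mathbb U\to\mathbb R$, $\mathrm{cost}_b(f)$ is the least $s$ such that, on every $b$-small set, $f$ agrees with some formula of size at most $s$. The formula may depend on the set.*

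Replacing each element of a $b$-small set by one of its prefixes or suffixes gives a $b$-small set. We use three rules.

**(C1)** If $|c_k|\le1$, then $\mathrm{cost}_b(\sum_kc_kf_k)\le\sum_k\mathrm{cost}_b(f_k)$.

**(C2)** For $p\sqsubseteq\tau$, let $u$ be the longest prefix of $\tau$ such that the rest of $\tau$ contains $p$, and put $(f\triangleleft p)(\tau)=f(u)$. For $p\not\sqsubseteq\tau$, put $(f\triangleleft p)(\tau)=0$. Since $\phi_q\triangleleft p=\phi_{qp}$, we have $\mathrm{cost}_b(f\triangleleft p)\le\mathrm{cost}_b(f)$.

**(C3)** Let $f=\sum_{k\ge1}f_k$. Suppose that at each $u$ at most $c$ summands are non-zero, and that $f_k(u)=0$ for $k>|u|$. On a $b$-small set, at most $cb$ summands are not identically zero. Hence $\mathrm{cost}_b(f)\le cb\,\sup_k\mathrm{cost}_b(f_k)$.

## 3. Jump Operators

In this section, we introduce operators that advance through a transaction while testing what they read, and we bound their cost.

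**Definition 2.** *A* jump *$K$ reads $\tau$ from the left and may stop at a position $j\geq 1$ with a factor $c\in\{-1,0,1\}$. The decision to stop and the factor depend only on $\tau_1,\dots,\tau_j$. For a function $g$, we set $(Kg)(\tau)=c\,g(\tau_{>j})$ if $K$ stops, and $(Kg)(\tau)=0$ otherwise.*

**Lemma 1.** *For every jump $K$, $\mathrm{cost}_b(Kg)\le\mathrm{cost}_b(K\mathbf 1)\,\mathrm{cost}_b(g)$.*

**Proof.** Let $X$ be $b$-small. The suffixes reached by $K$ from $X$ form a $b$-small set, on which $g$ agrees with a formula $\sum_kc_k\phi_{p_k}$ of size at most $\mathrm{cost}_b(g)$. So $Kg=\sum_kc_kK\phi_{p_k}$ on $X$. The suffix reached by $K$ contains $p$ exactly when $K$ stops within the prefix $u$ of (C2). Thus $K\phi_p=(K\mathbf 1)\triangleleft p$, and (C1) and (C2) give the bound. □

The simplest jump, $J_P$, stops with factor 1 at the first itemset containing $P$. Since $J_P\mathbf 1=\phi_{\langle P\rangle}$, it does not increase the cost.

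Now fix a family $\mathcal P$ of $r$ itemsets. Two itemsets lie in the same *cell* if they contain the same members of $\mathcal P$, so there are at most $2^r$ cells. The *basic jumps* are of two kinds.

- Let $P\in\mathcal P$, and let $z$ be a cell whose itemsets contain $P$. The jump $K_{P,z}$ stops at the first itemset containing $P$. Its factor is 1 if that itemset lies in $z$, and 0 otherwise.
- Let $P,P'\in\mathcal P$ be distinct. The jump $L_{P,P'}$ stops at the first itemset containing exactly one of $P$ and $P'$. Its factor is 0 if that itemset contains $P'$. Otherwise it is $(-1)^m$, where $m$ counts the earlier itemsets containing both.

**Lemma 2** (Proof in Appendix A)**.** *Every basic jump $K$ satisfies $\mathrm{cost}_b(K\mathbf 1)\le28\cdot2^rb^2$.*

The following identity shows the idea. For $Q\supseteq P$, let $\kappa_{P,Q}(u)$ indicate that the first itemset of $u$ containing $P$ exists and also contains $Q$. Then

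$$\kappa_{P,Q}=\sum_{k\ge1}\big(\phi_{Q^k}-\phi_{PQ^k}\big).\tag{2}$$

Indeed, if $m$ itemsets of $u$ contain $Q$, the two indicators are those of $k\le m$ and of $k\le m-\kappa_{P,Q}(u)$. Only the summand $k=m$ can be non-zero. So $N$ transactions need at most $N$ summands, however long they are.

## 4. Testing for Absent Items

In this section, we build from the basic jumps an operator that stops at the first occurrence of any of several itemsets. We then use it to compare a transaction with a given pattern.

### 4.1. Approximating the First-Hit Operator

Let $\emptyset\ne\mathcal Q\subseteq\mathcal P$. An itemset, or its cell, *hits* $\mathcal Q$ if it contains a member of $\mathcal Q$. Let $g=(g_z)$ be a tuple of bounded functions indexed by the cells that hit $\mathcal Q$. Define

$$(H_{\mathcal Q}g)(\tau)=g_z(\tau_{>j}),$$

where $\tau_j$ is the first itemset that hits $\mathcal Q$ and $z$ is its cell. The value is 0 if there is no such itemset. Operator norms refer to the supremum norms on functions and on tuples, so $\|H_{\mathcal Q}\|\le1$.

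A *$\mathcal Q$-polynomial* is a finite sum of terms $g\mapsto c\,K_1\cdots K_d\,g_z$. Here $|c|\le1$, $d\ge1$, and each $K_i$ is a basic jump whose defining itemsets belong to $\mathcal Q$. Its *size* is the number of terms, and its *degree* is the largest $d$.

The first step is to show that any non-trivial approximation of $H_{\mathcal Q}$ can be improved geometrically.

**Lemma 3.** *Let $A$ be a $\mathcal Q$-polynomial of degree $d$ and size $S$, with $\|A-H_{\mathcal Q}\|\le\rho<1$. For every integer $s\ge1$, some $\mathcal Q$-polynomial of degree at most $sd$ and size at most $(1+S)^s-1$ is within $\rho^s$ of $H_{\mathcal Q}$.*

**Proof.** Write $H=H_{\mathcal Q}$. For each cell $z$ that hits $\mathcal Q$, let $T_z\in z$ be the union of the members of $\mathcal P$ that its itemsets contain. Map a function $f$ to the tuple $Rf$ given by $(Rf)_z(\tau)=f(T_z\tau)$. Then $\|R\|\le1$ and $RH=I$.

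A function $f=Ag$ vanishes at $\langle\rangle$. It is unchanged when a leading itemset that does not hit $\mathcal Q$ is removed, and it depends on the first itemset only through its cell. These three facts give $HRf=f$, so $A=HRA$.

Put $B=I-RA=R(H-A)$. Then $\|B\|\le\rho$ and $A=H(I-B)$. Therefore

$$A(I+B+\dots+B^{s-1})=H-HB^s,\tag{3}$$

which is within $\rho^s$ of $H$.

For a basic jump $K$, the operator $f\mapsto(RKf)_z$ is $K$, $-K$, the identity or zero. So each component of $Bg$ is a sum of at most $1+S$ terms of degree between 0 and $d$. The left side of Equation (3) is then a $\mathcal Q$-polynomial of degree at most $sd$ and size at most $\sum_{k<s}S(1+S)^k=(1+S)^s-1$. □

**Lemma 4.** *For $0<\eta\le1/2$, some $\mathcal Q$-polynomial of degree $O(r^5\log(1/\eta))$ and size $2^{O(r^6\log(1/\eta))}$ is within $\eta$ of $H_{\mathcal Q}$.*

**Proof.** Define $\ell(1)=0$, $\ell(2)=1$, and $\ell(q)=1+\ell(q-\lfloor q/3\rfloor)$ for $q\ge3$. By induction on $q=|\mathcal Q|$, we construct a polynomial with error at most $1/6$, degree at most $7^{\ell(q)}$, and size $S$ satisfying

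$$\log(1+S)+2\le7^{\ell(q)}(r+3).\tag{4}$$

*Case $q=1$.* We have $H_{\{P\}}g=\sum_zK_{P,z}g_z$ exactly.

*Case $q=2$.* Let $\mathcal Q=\{P,P'\}$. Put $G=\sum_zK_{P,z}g_z$, summed over the cells containing $P$. Put $G'=\sum_zK_{P',z}g_z$, summed over the cells containing $P'$ but not $P$. Define

$$Ag=G+G'-\tfrac12L_{P',P}G-\tfrac12L_{P,P'}G'.$$

Let $\|g\|\le1$, so that $|G|,|G'|\le1$. If $\tau$ has no hit, then $Ag$ and $H_{\mathcal Q}g$ both vanish at $\tau$. Otherwise, let $\tau_j$ be the first hit.

- If $\tau_j$ contains only $P$, the difference $(Ag-H_{\mathcal Q}g)(\tau)$ is $\frac12G'(\tau_{>j})$.
- If it contains only $P'$, the difference is $\frac12G(\tau_{>j})$.
- If it contains both, then $G(\tau)=(H_{\mathcal Q}g)(\tau)$ and $G'(\tau)=0$, and at most one of the two $L$-terms is non-zero.

Thus $\|A-H_{\mathcal Q}\|\le1/2$. The degree of $A$ is 2 and its size is at most $2^{r+1}$. Lemma 3 with $s=3$ completes this case.

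*Case $q\ge3$.* Choose three disjoint subfamilies of $\mathcal Q$ of size $\lfloor q/3\rfloor$, and let $\mathcal Q_1,\mathcal Q_2,\mathcal Q_3$ be their complements in $\mathcal Q$. Every member of $\mathcal Q$ belongs to at least two complements. So we can assign to each cell $z$ that hits $\mathcal Q$ exactly two indices $v$ such that $z$ hits $\mathcal Q_v$. Let $g^v_z=g_z$ if $v$ is assigned to $z$, and $g^v_z=0$ otherwise. Consider

$$\tfrac12\big(H_{\mathcal Q_1}g^1+H_{\mathcal Q_2}g^2+H_{\mathcal Q_3}g^3\big).\tag{5}$$

If $\tau$ has no hit of $\mathcal Q$, all three terms vanish. If its first hit lies in $z$, the two operators assigned to $z$ stop there, and together they contribute exactly $(H_{\mathcal Q}g)(\tau)$. The third contributes at most $\|g\|/2$ in absolute value. So the operator (5) is within $1/2$ of $H_{\mathcal Q}$.

Replace each $H_{\mathcal Q_v}$ by its inductive approximation, of size at most $S$. The result has size at most $3S$ and error at most $\frac12+\frac32\cdot\frac16=\frac34$. Lemma 3 with $s=7$ reduces the error to $(3/4)^7<1/6$ and multiplies the degree by at most 7. Inequality (4) is preserved because $7\log(1+3S)+2\le7(\log(1+S)+2)$.

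This completes the induction. Since $q-\lfloor q/3\rfloor-2\le\frac23(q-2)$, we have $\ell(q)\le2+\log_{3/2}q$, and hence $7^{\ell(q)}\le49r^5$. A last application of Lemma 3, with $s=\lceil\log(1/\eta)\rceil$, proves the statement. □

### 4.2. Surpluses of a Transaction over a Pattern

Fix $w=\langle W_1,\dots,W_m\rangle$. For $\tau\sqsupseteq w$, let $j_0=0$, and let $j_i$ be the first position after $j_{i-1}$ whose itemset contains $W_i$. Put $j_{m+1}=|\tau|+1$. A *surplus* is an event of one of two kinds:

- $\mathrm{gap}(i,x)$, for $1\le i\le m+1$: item $x$ occurs strictly between positions $j_{i-1}$ and $j_i$;
- $\mathrm{extra}(i,x)$, for $1\le i\le m$ and $x\notin W_i$: item $x$ belongs to $\tau_{j_i}$.

There are at most $(2m+1)h$ surpluses. Let $y(\tau)$ be the binary vector with $y_\sigma(\tau)=1$ when the surplus $\sigma$ is absent. Then $y(\tau)$ is the all-ones vector if and only if $\tau=w$.

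For a polynomial $\Phi$ in the variables $y_\sigma$, define $\Phi[w](\tau)=\Phi(y(\tau))$ if $w\sqsubseteq\tau$, and $\Phi[w](\tau)=0$ otherwise. A *signed monomial* is a monomial with coefficient $\pm1$.

**Lemma 5.** *Let $\Phi$ be a sum of $M\ge1$ signed monomials of degree at most $t$, where $t\ge1$, and let $0<\eta\le1/2$. There is a function $\Psi$ with $\|\Psi-\Phi[w]\|_\infty\le\eta$ and*

$$\mathrm{cost}_b(\Psi)\le2^{O\left(t^5(t+\log b)\log(Mt/\eta)\right)}.$$

*A formula of this size that agrees with $\Psi$ on all sequences of length at most $b$ can be computed in time polynomial in this bound, $h$ and $|w|$.*

**Proof.** Since the variables are binary, each monomial can be written as $\prod_{\sigma\in E}y_\sigma$ with $|E|\le t$. Let $t_i$ be the number of surpluses in $E$ with index $i$. We write the corresponding function as $U_1\cdots U_m\,f$.

Let $i\le m$. If $t_i=0$, set $U_i=J_{W_i}$. Otherwise take

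$$\mathcal Q=\{W_i\}\cup\{\{x\}:\mathrm{gap}(i,x)\in E\},\qquad \mathcal P=\mathcal Q\cup\{\{x\}:\mathrm{extra}(i,x)\in E\}.$$

Call a cell *allowed* if its itemsets contain $W_i$ and no item $x$ with $\mathrm{extra}(i,x)\in E$. Let $U_ig$ be $H_{\mathcal Q}$ applied to the tuple that equals $g$ on the allowed cells and 0 on the others. In both cases, $U_i$ moves past position $j_i$ if that position exists and the surpluses in $E$ with index $i$ are absent. Otherwise it returns 0.

If $t_{m+1}=0$, set $f=\mathbf 1$. Otherwise set $f=\mathbf 1-H_{\mathcal Q}(\mathbf 1,\dots,\mathbf 1)$, with $\mathcal P=\mathcal Q=\{\{x\}:\mathrm{gap}(m+1,x)\in E\}$.

At most $t$ first-hit operators occur. Replace each by the polynomial of Lemma 4 with error $\eta'=\eta/(2Mt)$. Since $\|U_i\|\le1$ and $\|f\|_\infty\le1$, the function changes by at most $(1+\eta')^t-1\le\eta/M$. The signed sum over the monomials is the required $\Psi$.

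By Lemmas 1 and 2, a polynomial of size $S$ and degree $d$ multiplies the cost by at most $S(28\cdot2^rb^2)^d$. At index $i$ we have $r\le t_i+1$, so this factor is $2^{O(t_i^5(t+\log b)\log(1/\eta'))}$. The jumps $J_{W_i}$ contribute a factor 1. The bound follows from $\sum_it_i^5\le t^5$ and (C1).

All the polynomials above are explicit. For sequences of length at most $b$, the formula is obtained by expanding them and truncating each series in the proof of Lemma 2 at $k=b$. □

## 5. From Maximum Deviation to Total Variation

In this section, we combine Lemma 5 with a low-degree polynomial that isolates one point of a sparse set.

**Lemma 6** ([4]; Proof in Appendix A)**.** *Let $Y$ be a set of at most $N$ binary vectors of equal dimension, and let $v\in Y$. Some sum of at most $N^{1+\log N}$ signed monomials of degree at most $\log N$ equals 1 at $v$ and 0 on $Y\setminus\{v\}$.*

**Theorem 1.** *Let $X\subseteq\mathbb U$ have at most $N$ elements, $N\ge2$, and let $f:X\to[-1,1]$. There are real coefficients $c_p$, at most $N$ of them non-zero, such that*

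$$f=\sum_pc_p\phi_p\ \text{ on }X\qquad\text{and}\qquad\sum_p|c_p|\le2^{O(\log^8N)}.$$

**Proof.** Fix $w\in X$. Apply Lemma 6 to the set $\{y(\tau):\tau\in X,\ w\sqsubseteq\tau\}$ and the all-ones vector, obtaining $\Phi_w$. On $X$, the function $\Phi_w[w]$ is the indicator of $w$.

Apply Lemma 5 with $t=\log N$, $b=N$ and $\eta=1/(2N)$. It gives a formula $F_w$ of size $2^{O(\log^8N)}$ that is within $1/(2N)$ of this indicator on $X$.

The matrix $(F_w(\tau))_{\tau,w\in X}$ differs from the identity by at most $1/2$ in the maximum row-sum norm. It is therefore invertible, and its inverse has norm at most 2. So $f=\sum_wa_wF_w$ on $X$ with $|a_w|\le2$, which proves the bound on the coefficients.

Finally, minimize $\sum_p|c_p|$ over the finitely many patterns used, subject to the $|X|$ interpolation equations. A basic optimal solution of this linear program has at most $N$ non-zero coefficients. □

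**Corollary 1.** *If $\pi$ and $\pi'$ are $N$-sparse, $N\ge2$, then*

$$\|\pi-\pi'\|_1\le2^{O(\log^8N)}\,\Delta(\pi,\pi').$$

**Proof.** Apply Theorem 1 to the sign of $\pi-\pi'$ on the union of the supports. Then $\|\pi-\pi'\|_1=\sum_pc_p\,(t_\pi(p)-t_{\pi'}(p))$. □

A model fitted to mined frequencies need not be sparse, so we now remove every assumption on $\pi'$. Some further dependence is then necessary. For example, the point mass at $\langle\rangle$ and the uniform distribution on the sequences $\langle\{x\}\rangle$ have disjoint supports and maximum deviation $1/h$.

**Theorem 2.** *Let $\pi$ be $N$-sparse, $N\ge2$, with transactions of item-length at most $n$, where $n\ge1$. Every process $\pi'$ on $\mathbb U$ satisfies*

$$\|\pi-\pi'\|_1\le2^{O(\log^8(Nnh))}\,\Delta(\pi,\pi').$$

**Proof.** Let $X$ be the support of $\pi$, and write $\nu=\pi-\pi'$ and $\Delta=\Delta(\pi,\pi')$. Call a sequence *long* if its length exceeds $nh$. A long sequence contains $\{x\}^{n+1}$ for some item $x$, and these $h$ patterns have frequency 0 under $\pi$. So $\pi'$ gives the long sequences mass at most $h\Delta$.

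For $w\in X$, take $\Phi_w$ as in the proof of Theorem 1, and put

$$\Gamma_w=\Phi_w^2\cdot\Big(1-\sum_\sigma(1-y_\sigma)\Big).$$

The function $\Gamma_w[w]$ equals 1 at $w$, vanishes on $X\setminus\{w\}$, and is non-positive outside $X$. The polynomial $\Gamma_w$ has degree at most $2\log N+1$ and is a sum of $O(N^{2+2\log N}nh)$ signed monomials.

Apply Lemma 5 with $b=nh$ and $\eta=1/(4N)$. It gives a formula $F_w$, of size at most $s=2^{O(\log^8(Nnh))}$, that is within $\eta$ of $\Gamma_w[w]$ on every sequence that is not long. On long sequences, $|F_w|\le s$. Since $\nu\le0$ outside $X$, Equation (1) gives

$$s\Delta\ \ge\ \sum_\tau\nu(\tau)F_w(\tau)\ \ge\ \nu(w)-\eta\|\nu\|_1-sh\Delta.$$

The positive part of $\nu$ is supported in $X$ and has mass $\|\nu\|_1/2$. Summing over its at most $N$ points, we get $\|\nu\|_1/2\le Ns(1+h)\Delta+\|\nu\|_1/4$. Hence $\|\nu\|_1\le4Ns(1+h)\Delta$. □

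## 6. Algorithm for Reconstructing the Generative Process

In this section, we recover $\pi$ without knowing its support. The input is a table of estimates $f_p$, which the algorithm queries, with $|f_p-t_\pi(p)|\le\mu$ for every $p$.

The mining output of Reference [2] provides such a table. A $\mu$-approximation of the true frequent patterns at threshold $\theta=\mu$ lists every pattern of true frequency at least $\mu$, and its estimates have error at most $\mu/2$. We set $f_{\langle\rangle}=1$, and $f_p=0$ for the other unlisted patterns.

We search the prefix tree used by PrefixSpan [15]. Its root is $\langle\rangle$. A child of $w$ either appends an itemset $\{x\}$, or adds to the last itemset an item larger than all of its items. Each node has at most $2h$ children, and its depth is its item-length.

For a non-empty $w$ of length $m$, let $\mathcal E(w)$ consist of the following surpluses:

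- all $\mathrm{gap}(i,x)$ with $i\le m$;
- all $\mathrm{extra}(i,x)$ with $i<m$;
- all $\mathrm{extra}(m,x)$ with $x<\max W_m$.

A sequence lies in the subtree of $w$ exactly when it contains $w$ and has no surplus in $\mathcal E(w)$. Algorithm 1 estimates the probability of such an event, with the random polynomial of Reference [9] in place of Lemma 6.

> **Algorithm 1:** Estimate$(w,\mathcal E)$
>
> **Data:** A sequence $w$; a non-empty set $\mathcal E$ of its surpluses; parameters $N,n,\gamma,\delta'$.
>
> **Result:** An estimate of the probability that $\tau\sim\pi$ contains $w$ and has no surplus in $\mathcal E$.
>
> 1. Set $\Phi\leftarrow1$.
> 2. For each $k=0,\dots,\lceil\log|\mathcal E|\rceil$, repeat $\lceil6\ln(N/\delta')\rceil$ times: draw $E\subseteq\mathcal E$ by keeping each element independently with probability $2^{-k}$, and multiply $\Phi$ by $1-\sum_{\sigma\in E}(1-y_\sigma)$.
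> 3. By Lemma 5, compute a formula $\sum_jc_j\phi_{p_j}$ within $\gamma/2$ of $\Phi[w]$ on all sequences of length at most $n$.
> 4. Return $\sum_jc_jf_{p_j}$.

> **Algorithm 2:** Reconstructing the process
>
> **Data:** The estimates $f_p$; bounds $N,n$; parameters $\varepsilon,\delta\in(0,1)$.
>
> **Result:** A weight function $\hat\pi$ on $\mathbb U$, initially zero.
>
> 1. Set $\gamma\leftarrow\varepsilon/(3N)$, $C\leftarrow(nN+1)(2h+1)$ and $\delta'\leftarrow\delta/C$. Put $\langle\rangle$ in a queue.
> 2. While the queue is non-empty, remove a node $w$ and do the following, making at most $C$ calls to Estimate in total.
>    - Compute $a\leftarrow$ Estimate$(w,\text{all surpluses of }w)$. If $a\ge2\gamma$, set $\hat\pi(w)\leftarrow a$.
>    - Enqueue every child $w'$ of $w$ with Estimate$(w',\mathcal E(w'))\ge2\gamma$.
> 3. Return $\hat\pi$.

**Theorem 3.** *Let $\pi$ be $N$-sparse, $N\ge2$, with transactions of item-length at most $n$, where $n\ge1$. Put $\lambda=\log(Nnh/(\varepsilon\delta))$. There is an absolute constant $c$ such that, if $\mu\le2^{-c\lambda^{15}}$, Algorithm 2 returns $\hat\pi$ with $\|\hat\pi-\pi\|_1\le\varepsilon$ with probability at least $1-\delta$. It uses $2^{O(\lambda^{15})}$ table queries and arithmetic operations.*

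**Proof.** Consider one call to Algorithm 1 and a transaction $\tau\sqsupseteq w$. If $\tau$ has no surplus in $\mathcal E$, then $\Phi(y(\tau))=1$. Suppose that it has $s\ge1$ of them, and let $k=\lceil\log s\rceil$. A set $E$ drawn for this $k$ contains exactly one of them with probability

$$s2^{-k}(1-2^{-k})^{s-1}\ge\frac1{2e}>\frac16,$$

and the corresponding factor of $\Phi$ then vanishes. By a union bound, with probability at least $1-\delta'$ the function $\Phi[w]$ is the desired indicator on the whole support of $\pi$.

The polynomial $\Phi$ has degree $O(\lambda^2)$ and expands into $2^{O(\lambda^3)}$ signed monomials. By Lemma 5, the formula has size $2^{O(\lambda^{15})}$ and is computed within the same bound. For a large enough $c$, the errors in the table contribute at most $\gamma/2$. So each call has error at most $\gamma$ with probability at least $1-\delta'$, conditionally on the earlier calls. All calls are accurate with probability at least $1-\delta$.

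On this event, every enqueued node has a subtree of positive mass. There are at most $nN+1$ such nodes, so the search finishes within $C$ calls. Every reported sequence lies in the support of $\pi$, and its weight has error at most $\gamma$. Every transaction of probability at least $3\gamma$ is reached and reported. Therefore $\|\hat\pi-\pi\|_1\le3\gamma N=\varepsilon$. □

## 7. Lower Bounds

In this section, we show that the factor in Corollary 1 is at least quadratic, and that the result depends on patterns being allowed to skip itemsets.

**Theorem 4** (Proof in Appendix A)**.** *Let $L\ge1$ be an integer.*

*(a) There are two processes over two items, with disjoint supports of total size $2L+1$, whose maximum deviation is at most $1/L^2$.*

*(b) There are two processes over $3L$ items, with disjoint supports of total size $3L+1$, such that the probabilities of containing any given pattern at consecutive positions differ by at most $2^{-L}$.*

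In part (b), the ordinary frequencies of the $3L+1$ supporting transactions also differ by at most $2^{-L}$. A stable inversion must therefore use patterns outside the support.

A polynomial bound in Theorem 1 would have consequences already for itemsets. Given a lattice with $N$ elements, use its elements as items and take the transactions $\langle\{y:y\le x\}\rangle$. The non-empty support sets are exactly the principal filters. So any expression for the indicator of the bottom element $\hat0$ has $\sum_p|c_p|\ge\sum_x|\mathrm{M\ddot ob}(\hat0,x)|$. A polynomial version of Theorem 1 would thus bound the Möbius function of every lattice by a polynomial in its size.

## 8. Discussion

We have shown that, for sparse processes, a bound on the maximum deviation is also a bound on the error in the process itself, at a quasi-polynomial loss. A sufficiently accurate mining output determines the transactions of non-negligible probability and their weights. Moreover, any model that reproduces the frequencies to this accuracy must nearly reproduce the process.

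These results describe the information retained by the mined frequencies. When the raw sample is available, a sparse process can be estimated from it directly. The accuracy we require is far beyond what is used in practice, and the exponents have not been optimized. We leave open where the best factor lies between $\Omega(N^2)$ and $2^{O(\log^8N)}$.

## Appendix A. Missing Proofs

**Proof of Lemma 2.** We start with $K_{P,z}$. Apply inclusion–exclusion to the members of $\mathcal P$ that the itemsets of $z$ do not contain. This writes $K_{P,z}\mathbf 1$ as a signed sum of at most $2^r$ functions $\kappa_{P,Q}$. By Equation (2) and (C3), each has cost at most $2b$.

Now consider $L_{P,P'}$. Call an itemset *single* if it contains exactly one of $P$ and $P'$, and *double* if it contains both. Let $m(u)$ be the number of double itemsets of $u$ before its first single one, or their total number if there is no single one.

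Let $A_k=\langle P,P',P,\dots\rangle$ and $B_k=\langle P',P,P',\dots\rangle$ have length $k$. Let $\alpha(u)$ be the largest $k$ with $A_k\sqsubseteq u$, and $\beta(u)$ the largest $k$ with $B_k\sqsubseteq u$. Prepending an itemset to $u$ changes $(\alpha,\beta)$ as follows.

| The itemset contains | neither | only $P$ | only $P'$ | both |
|---|---|---|---|---|
| New pair | $(\alpha,\beta)$ | $(\beta+1,\beta)$ | $(\alpha,\alpha+1)$ | $(\beta+1,\alpha+1)$ |

If $u$ has no single itemset, then $\alpha=\beta=m$. Otherwise $\alpha-\beta=(-1)^m$ when the first single itemset contains $P$, and $\alpha-\beta=-(-1)^m$ when it contains $P'$.

Let $o(k)$ indicate that $k$ is odd, and put $\Lambda=1-o(\alpha)-o(\beta)$. Then $\Lambda=(-1)^m$ if there is no single itemset, and $\Lambda=0$ otherwise. Consequently,

$$L_{P,P'}\mathbf 1=\tfrac12-o(m)-\tfrac12\Lambda+\tfrac12(\alpha-\beta).\tag{A1}$$

We have

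$$\alpha-\beta=\sum_{k\ge1}(\phi_{A_k}-\phi_{B_k}),\qquad o(\alpha)=\sum_{k\ge1}(\phi_{A_{2k-1}}-\phi_{A_{2k}}),$$

and similarly for $o(\beta)$. At each $u$, each series has at most one non-zero summand. By (C3), each has cost at most $2b$. Hence $\mathrm{cost}_b(\Lambda)\le4b+1$.

Let $Q=P\cup P'$, and suppose that $u$ has $d$ double itemsets. For $k\le d$, the function $\Lambda\triangleleft Q^k$ evaluates $\Lambda$ on the prefix before the $k$-th last double itemset. So $(\Lambda\triangleleft Q^k)(u)=(-1)^{d-k}$ for $d-m<k\le d$, and it is 0 for all other $k\ge1$. It follows that

$$o(m)=\sum_{k\ge1}\big(\Lambda\triangleleft Q^{2k-1}+\Lambda\triangleleft Q^{2k}\big).$$

Consecutive non-zero values cancel, so at most two summands are non-zero at $u$. By (C2) and (C3), $\mathrm{cost}_b(o(m))\le4b(4b+1)$. Equation (A1) now gives a total cost of at most $16b^2+10b+2\le28b^2$. □

**Proof of Lemma 6.** A *halving chain* for $v$ is a list of coordinates $\sigma_1,\dots,\sigma_\ell$ such that the sets $Y_0=Y$ and $Y_k=\{u\in Y_{k-1}:u_{\sigma_k}=v_{\sigma_k}\}$ satisfy $|Y_k|\le|Y_{k-1}|/2$. Choose a longest chain for each $v$, of length $\ell(v)\le\log N$, and let $Y(v)$ be its last set. On $Y$, the indicator $\chi_v$ of $Y(v)$ is a product of $\ell(v)$ factors $y_\sigma$ or $1-y_\sigma$. It is thus a sum of at most $N$ signed monomials.

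Let $u\in Y(v)\setminus\{v\}$, and let $\sigma$ be a coordinate where $u$ and $v$ differ. By maximality, more than half of $Y(v)$ agrees with $v$ at $\sigma$. So the chain of $v$ followed by $\sigma$ is a halving chain for $u$, and $\ell(u)>\ell(v)$.

By downward induction on $\ell(v)$, define

$$\Phi_v=\chi_v-\sum_{u\in Y(v)\setminus\{v\}}\Phi_u.$$

This polynomial is the indicator of $v$ on $Y$, and it is a signed sum of at most $N^{\lfloor\log N\rfloor-\ell(v)}$ polynomials $\chi_u$. □

**Proof of Theorem 4.** In each part we construct a signed measure $\nu$ of total mass zero. The two processes are its normalized positive and negative parts. Every itemset has one item.

(a) Put $V_m=(-1)^m(L+1-m)$ for $1\le m\le L$, and $V_m=0$ for $m>L$. For $1\le m\le L$, give weight $V_m-V_{m+1}$ to each of the two alternating sequences $aba\cdots$ and $bab\cdots$ of length $m$. Give weight $2L$ to $\langle\rangle$. The total mass is zero, and each part of $\nu$ has mass $L^2+L$.

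Let $p$ be a non-empty pattern contained in some alternating sequence, and let $m$ be the least length of such a sequence. The alternating sequences starting with the first item of $p$ contain it from length $m$ onward. The others contain it from length $m+1$ onward. Hence $\sum_\tau\nu(\tau)\phi_p(\tau)=V_m+V_{m+1}$, which has absolute value at most 1. All other patterns give 0.

(b) Take distinct items $x_{k,i}$ for $1\le k\le L$ and $1\le i\le3$. Let $\tau_{0,i}=\langle\rangle$, and define

$$\tau_{k,i}=x_{k,i}\,\tau_{k-1,1}\,x_{k,i}\,\tau_{k-1,2}\,x_{k,i}\,\tau_{k-1,3}.$$

For $k\ge1$, give $\tau_{k,i}$ weight $(-1/2)^k$. Give $\langle\rangle$ weight $1-(-1/2)^L$. The total mass is zero, and each part of $\nu$ has mass at least $3/2$.

Suppose that a non-empty pattern occurs contiguously in $\tau_{k,i}$, with $k$ minimal. It must contain $x_{k,i}$, since otherwise it would occur at level $k-1$. So it occurs exactly in $\tau_{k,i}$ and in all sequences of higher levels. Their total weight is

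$$(-1/2)^k+3\sum_{j=k+1}^L(-1/2)^j=(-1/2)^L.\qquad\square$$
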